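# How Many Filters? The Predictive Width of Dynamical Systems with Long-Term Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many predictors for an unknown linear dynamical system (LDS) pass the observations through $k$ fixed filters and learn a linear readout. We determine, up to absolute constants, the least $k$ for which some readout is within a factor $1+\epsilon$ of the Kalman filter's mean squared error, for every system of state dimension $d$ and every horizon. The answer is an explicit integral, determined by the frequencies at which the closed-loop matrix may oscillate. For unrestricted eigenvalues it has order $d^2/\epsilon$, so no filter bank improves on a lookback window by more than a constant factor. For real eigenvalues it has order $d\log(d/\epsilon)+\log^2(1/\epsilon)$. We assume no stability margin, norm bound, or diagonalizability. We also show that, among all banks of $k$ filters, one computed by a linear recurrence with $k$ states is exactly optimal.

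## 1 Introduction

Predicting an LDS with unknown parameters is a basic problem in control, signal processing, and sequence modeling. We consider the model
$$h_{t+1}=Ah_t+\eta_t,\qquad y_t=Ch_t+\zeta_t,\tag{1}$$
with latent states $h_t\in\mathbb R^d$ and observations $y_t\in\mathbb R^m$. The stationary Kalman filter, with gain $K$, predicts $y_t$ by
$$m_t=\sum_{i=1}^{t-1}CG^{i-1}Ky_{t-i},\qquad G=A-KC.$$
Its forecast memory is long when the spectral radius $\rho(G)$ is near one.

Fitting $G$ is a non-convex problem. A convex alternative fixes real sequences $\phi_1,\dots,\phi_k$, called a *filter bank*, and learns only the matrices $\Theta_j$ in
$$\hat m_t=\sum_{j=1}^k\Theta_j\sum_{i=1}^{t-1}\phi_j(i)\,y_{t-i}.\tag{2}$$
Rashidinejad, Jiao, and Russell (2020) derived their SLIP algorithm from the Kolmogorov width of the set of matrices $[I,G,\dots,G^{T-1}]$. They give an upper bound of the form $\operatorname{poly}(T,d)\,e^{-ck/\log T}$ for diagonalizable $G$ with real eigenvalues, and the lower bound $\sqrt{T-k}$ for general $G$.

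That width measures error in coefficients, and takes no account of the gain or of the data being filtered. A large coefficient error is harmless if the gain is small. A small one can be ruinous if the observations grow. We therefore ask: **what is the width when error is measured by the quality of the predictions, and which filters attain it?** Our contributions are the following.

**1. Recurrent filters are optimal.** Theorem 1 identifies the predictive width exactly with a rational approximation problem. An optimal bank is generated by a stable linear recurrence and does not depend on the horizon.

**2. A formula for the number of filters.** Suppose the arguments of the eigenvalues of $G$ lie in a given closed set. Theorem 2 gives matching upper and lower bounds on the number of filters, jointly in $d$, $\epsilon$, and that set. Real and unrestricted spectra are the two ends of a continuum of rates.

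**3. A quadratic lower bound for every bank.** For unrestricted spectra, order $d^2/\epsilon$ filters are necessary, however long or irregular the filters are. This already holds for marginally stable systems with one output.

## 2 Related work

Spectral filtering was introduced by Hazan et al. (2017). Marsden and Hazan (2026) and Ran-Milo et al. (2026) describe recent approaches to wider classes of spectra. Tsiamis and Pappas (2020) and Ghai et al. (2020) regress on a window whose length grows as $\rho(G)\to1$. Sharan et al. (2018) and Park and Tu (2026) bound the loss from a finite window without mixing assumptions. Song (2026) studies the state and context needed to forecast long-memory processes.

For windows, the scale $d^2/k$ is familiar from inequalities for exponential sums due to Kós, Denisov, and Erdélyi (see Erdélyi, 2016), and from one-sided reproducing filters (Ostrovskii, 2024). Those lower bounds concern consecutive lags. Ours concerns every $k$-dimensional space of filters.

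The closest results are in approximation theory. Fisher and Micchelli (1980) reduced widths of balls of analytic functions to extremal problems for Blaschke products. Wahlberg and Mäkilä (1996) and Oliveira e Silva (1996) obtained width-optimal rational bases for system identification. These results use additive error, bounded norms, and a stability margin. In our problem the norm depends on the target and there is no margin. Unger and Gugercin (2018) study widths attached to a single known system.

We borrow the use of the Borsuk–Ulam theorem from Fisher and Micchelli, interpolation with prescribed poles from Walsh (1935), geometric clustering of poles from Newman (1964), and dimension counting by concentration from Landau (1967).

## 3 Preliminaries and problem formulation

### 3.1 Notation

Let $\mathbb D$ be the open unit disc, $\mathbb T$ the unit circle, and $\sigma$ normalized arc length on $\mathbb T$. The norm $\|\cdot\|$ and inner product of functions are those of $L^2(\sigma)$. The Hardy space $H^2$ consists of power series with square-summable coefficients, and $|f(z)|\le\|f\|(1-|z|^2)^{-1/2}$ for $f\in H^2$.

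A series is *real* if its coefficients are real. A set is *symmetric* if it is closed under conjugation. A Blaschke product is a unimodular constant times finitely many factors $(z-\mu)/(1-\bar\mu z)$ with $\mu\in\mathbb D$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 3.2 Problem statement

In (1), the pairs $(\eta_t,\zeta_t)$ are i.i.d. centered Gaussian vectors, with marginal covariances $Q$ and $R$. The two components may be correlated. We assume that the Riccati equation has a stabilizing solution $P$, and that $h_1\sim\mathcal N(0,P)$ independently of the noise. The innovations $e_t=y_t-m_t$ are then i.i.d., and we assume their covariance $V$ is positive definite.

We call a system *standard* if $m=1$, the two noises are independent, $R>0$, and $\rho(A)\le1$.

**Definition 1. (Predictive $k$-width)** Let $\Lambda\subset\mathbb D$ be symmetric and contain $0$. Let $\mathcal S(d,\Lambda)$ be the class of systems of state dimension $d$, with any number of outputs, for which all eigenvalues of $G$ lie in $\Lambda$. Define
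$$\mathcal E_k(d,\Lambda)=\sup_{T\ge1}\ \inf_{\phi_1,\dots,\phi_k}\ \sup_{\mathcal S(d,\Lambda)}\ \min_{\Theta_1,\dots,\Theta_k}\frac{\mathbb E\|\hat m_T-m_T\|_2^2}{\mathbb E\|y_T-m_T\|_2^2}.$$

The bank may depend on the horizon, as it does in SLIP. The readout may also depend on the system. Since $e_T$ is independent of the past, a ratio of $\epsilon$ means that (2) has $1+\epsilon$ times the Kalman filter's mean squared error.

### 3.3 Whitening filters

Identify causal filters with formal power series in the delay $z$. Then $e=Wy$, where
$$W(z)=I-zC(I-zG)^{-1}K$$
is the *whitening filter*. Put $b(z)=\det(I-zG)$. Then $bW$ is a matrix polynomial of degree at most $d$. When $m=1$, we have $W=a/b$ with $a(z)=\det(I-zA)$.

The error of (2) is $y-\hat m=qe$, where $q=(I-\sum_j\Theta_j\phi_j)W^{-1}$. When $q=\sum_iq_iz^i$ is a scalar series, we have $q_0=1$ and
$$\frac{\mathbb E\|\hat m_T-m_T\|_2^2}{\mathbb E\|y_T-m_T\|_2^2}=\sum_{i=1}^{T-1}q_i^2.\tag{3}$$
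Prediction thus requires approximating $W$ in *relative* error.

## 4 The predictive width

Let $\mathcal D_k$ be the set of real polynomials $D$ of degree at most $k$ with $D(0)=1$ and no zeros in $\overline{\mathbb D}$. The *recurrent bank* of $D$ is $\phi_j=z^j/D(z)$, for $1\le j\le k$. Its features are the states of a stable recurrence with $k$ states per output. The choice $D=1$ is the lookback window.

**Theorem 1. (Optimality of recurrent banks)** *For $k\ge d$,*
$$\mathcal E_k(d,\Lambda)=\min_{D\in\mathcal D_k}\ \sup_b\ \min_p\ \Big\|\frac{bp}{D}-1\Big\|^2.\tag{4}$$
*Here $b$ ranges over the real polynomials $\prod_{j=1}^d(1-\lambda_jz)$ with $\lambda_j\in\Lambda$, and $p$ ranges over real polynomials of degree at most $k-d$ with $p(0)=1$. The recurrent bank of a minimizing $D$ has error ratio at most $\mathcal E_k(d,\Lambda)$ at all times, with a readout that is constant in time.*

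For a nonempty closed symmetric set of frequencies $\Omega\subset\mathbb T$, define
$$\Lambda_\Omega=\{r\omega:0\le r<1,\ \omega\in\Omega\},\qquad \Delta(\xi)=\operatorname{dist}(\xi,\Omega).$$
Let $k^*(d,\Omega,\epsilon)$ be the least $k$ with $\mathcal E_k(d,\Lambda_\Omega)\le\epsilon$.

**Theorem 2. (Number of filters)** *For every such $\Omega$, every $d\ge2$, and every $0<\epsilon\le1$,*
$$k^*(d,\Omega,\epsilon)\ \asymp\ \underbrace{\int_{\mathbb T}\frac{d}{\Delta+\epsilon/d}\,\mathrm d\sigma}_{\text{order term }\mathcal I_1}\ +\ \underbrace{\int_{\mathbb T}\frac{\log(2+\Delta/\epsilon)}{\Delta+\epsilon}\,\mathrm d\sigma}_{\text{precision term }\mathcal I_2}.$$
*The upper bound is attained by an explicit recurrent bank. For $d\ge3$, the lower bound holds even if Definition 1 is restricted to standard systems.*

Evaluating the integrals gives the following rates. The constants in the last row depend on $\Omega$.

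| Eigenvalues of $G$ | Order of $k^*$ |
|---|---|
| Real, with Jordan blocks allowed | $d\log(d/\epsilon)+\log^2(1/\epsilon)$ |
| Arguments in $[-\theta,\theta]$ | $\theta d^2/\epsilon+d\log(d/\epsilon)+\log^2(1/\epsilon)$ |
| Unrestricted | $d^2/\epsilon$ |
| $\sigma\{\Delta\le t\}$ of order $t^{1-s}$, where $0<s<1$ | $d^{1+s}\epsilon^{-s}$ |

**Remark 1.** Halász constructed a polynomial $H$ of degree $l$ with $H(0)=1$, $H(1)=0$, and $|H|\le e^{2/l}$ on $\overline{\mathbb D}$ (see Erdélyi, 2016). Take $l=\lfloor k/d\rfloor$, and let $bp$ be the coefficientwise real part of $\prod_jH(\lambda_jz)$. This classical construction bounds the error ratio of the window by $e^{8d^2/k}-1$. By Theorem 2, the window is therefore optimal among all banks for unrestricted spectra, up to a constant factor in $k$.

## 5 Proof roadmap

### 5.1 Reduction to a Blaschke product

Any bank of $k$ filters is orthogonal to a Blaschke product $B$ of degree at most $k+1$. Each numerator $a$ in $W=a/b$ then imposes one linear constraint on the error filter $q$. Hilbert space duality gives a single $q$ that meets all these constraints with no increase in the worst-case norm. This $q$ has the form $bp/D$, where $D$ is the denominator of $B$.

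### 5.2 Upper bound

We first move eigenvalues that lie within about $\epsilon/d$ of the circle radially inward. We then place poles on nets whose spacing is proportional to their distance from the circle. A contour integral bounds the interpolation error without any separation between eigenvalues.

### 5.3 Lower bound

Low-order systems force $B$ to be small along the rays of $\Lambda_\Omega$. Counting the zeros this requires gives the precision term.

For the order term, we build a sequence of systems against the given bank. Their whitening filters peak on one short arc. Each system has undamped modes at points where the bank's earlier approximations were large, which forces the next approximation nearly to vanish there. The resulting triangular structure shows that the bank spends order $d$ dimensions on that arc. We then sum over arcs.

## 6 Discussion and future work

We determined the predictive width's dependence on the dimension, the accuracy, and the permitted frequencies. The results concern approximation by the best readout and do not bound the cost of learning it.

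Three questions remain. Our lower bounds apply at sufficiently large horizons, and we have not quantified how large. Their constants are far from optimized. Finally, the exact identity (4) uses systems with unstable $A$ and correlated noise. For standard systems with spectrum in $\Lambda_\Omega$, we prove optimality of recurrent banks only up to a constant factor in $k$.

## Guide to the appendix

Appendix A translates the prediction problem into function theory. Appendix B proves Theorem 1. Appendices C and D prove the upper and lower bounds of Theorem 2.

## A Reductions

**Lemma A.1. (Readout for a recurrent bank)** *Let $D,b,p$ be as in Theorem 1. Every $d$-dimensional system with $\det(I-zG)=b$ has a readout for the bank of $D$ whose error ratio is at most $\|bp/D-1\|^2$ at all times.*

*Proof.* Let $q=bp/D$. Then $I-qW=(DI-p\,bW)/D$. The numerator has degree at most $k$ and vanishes at $0$, so $I-qW=\sum_{j=1}^k\Theta_jz^j/D$. Apply (3). ∎

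**Lemma A.2. (Realization)** *Let $a,b$ be real polynomials with $a(0)=b(0)=1$, where $b$ has no zeros in $\overline{\mathbb D}$.*

1. *If both degrees are at most $d$, some $d$-dimensional system has $W=a/b$ and $\det(I-zG)=b$.*
2. *If both degrees are at most $d-1$ and $a$ has no zeros in $\mathbb D$, that system can be taken standard.*

*Proof.* For the first claim, the companion form gives $(G,K,C)$ with $\det(I-zG)=b$ and $C(I-zG)^{-1}K=(b-a)/(zb)$. Take $A=G+KC$, $R=1$, $\eta_t=K\zeta_t$, and $P=0$.

For the second, choose $R>0$ so that $|b|^2-R|a|^2>0$ on $\mathbb T$. By the Fejér–Riesz theorem, this difference is $|c|^2$ for a real polynomial $c$ of degree at most $d-1$. Take an observable companion pair $(A,C)$ with $\det(I-zA)=a$, and a vector $\gamma$ with $C(I-zA)^{-1}\gamma=c/a$. Put $Q=\gamma\gamma^\top$.

We have $\rho(A)\le1$, and $(A,\gamma)$ is stabilizable because $c$ has no zeros on $\mathbb T$. Hence the stabilizing Riccati solution exists and factors the output spectrum (Kailath et al., 2000):
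$$V|\det(I-zG)|^2=R|a|^2+|c|^2=|b|^2\quad\text{on }\mathbb T.$$
Both $\det(I-zG)$ and $b$ are zero-free in $\overline{\mathbb D}$ and equal $1$ at $0$, so they coincide. ∎

**Lemma A.3. (Removing the horizon)** *Suppose a class of single-output systems has predictive $k$-width at most $\epsilon$. Then there is a space $U$ of real functions in $zH^2$, of dimension at most $k$, with the following property. Every whitening filter $W$ of the class has a real $q_W\in H^2$ such that*
$$q_W(0)=1,\qquad\|q_W-1\|^2\le\epsilon,\qquad1-q_WW\in U.$$

*Proof.* For each $T$, choose a bank whose worst-case ratio at time $T$ is at most $\epsilon+1/T$. By (3), each $W$ has a real polynomial $q_W^T$ with constant term $1$ and $\|q_W^T-1\|^2\le\epsilon+1/T$, such that $1-q_W^TW$ lies in the span of the bank modulo $z^T$.

Let $q_W$ be the coefficientwise limit along a fixed free ultrafilter on the horizons. Then $\|q_W-1\|^2\le\epsilon$, and $q_WW\in H^2$ because $W$ is bounded. Any $k+1$ of the series $1-q_W^TW$ satisfy a linear relation modulo $z^T$ with a unit coefficient vector. The limit of these vectors gives a nontrivial relation between the corresponding functions $1-q_WW$. Let $U$ be the span of all these functions. ∎

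**Lemma A.4. (Annihilating Blaschke product)** *For such a space $U$, there is a real Blaschke product $B$ of degree at most $k+1$ with $B(0)=0$ and $B\perp U$. Consequently,*
$$\langle q_WW,B\rangle=0\quad\text{for every }W\text{ in the class}.\tag{5}$$

*Proof.* For $\gamma=(\gamma_0,\dots,\gamma_k)\in[-1,1]^k\times\{-1,1\}$, define
$$s_k=\gamma_k,\qquad s_j=\frac{\gamma_j+zs_{j+1}}{1+\gamma_jzs_{j+1}}.$$
Then $s_0$ is a real Blaschke product of degree at most $k$. Its Taylor coefficients are continuous and odd in $\gamma$.

If $\gamma_j=\pm1$, the later parameters have no effect. Thus $s_0$ depends only on the point $x$ of the unit sphere $S^k$ with coordinates $x_j=\gamma_j\prod_{i<j}(1-\gamma_i^2)^{1/2}$. The map $\gamma\mapsto x$ is an odd continuous surjection between compact spaces, so $x\mapsto s_0$ is odd and weakly continuous.

By the Borsuk–Ulam theorem, the projection of $zs_0$ onto $U$ vanishes for some $x$. Take $B=zs_0$. Since also $B\perp1$, (5) follows. ∎

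## B Optimality of recurrent banks: Proof of Theorem 1

By Lemma A.1, each $D\in\mathcal D_k$ gives an upper bound on $\epsilon:=\mathcal E_k(d,\Lambda)$. The choice $D=p=1$ shows that $\epsilon$ is finite. It remains to find a $D$ whose value in (4) is at most $\epsilon$.

Apply Lemmas A.3 and A.4 to the single-output systems of $\mathcal S(d,\Lambda)$. Up to sign,
$$B(z)=z^{l+1}D(1/z)/D(z)$$
for some $l\le k$ and $D\in\mathcal D_l$, where $l+1$ is the degree of $B$.

We use the standard description $H^2\ominus BH^2=\{f/D:\deg f\le l\}$. The larger space $H^2\ominus zBH^2$ contains $1$ and $B$. It is invariant under $f\mapsto P_+(\overline Wf)$ for bounded analytic $W$, where $P_+$ is the projection onto $H^2$.

Fix $b$ as in the theorem, and define the real linear space
$$Y=\{P_+(\overline WB):W=a/b,\ a\text{ real},\ \deg a\le d\}.$$
If $a(0)\ne0$, then $W$ is a multiple of a whitening filter of the class, by Lemma A.2. By (5), the corresponding $\psi\in Y$ is orthogonal to some $q$ with $q(0)=1$ and $\|q\|^2\le1+\epsilon$. Therefore
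$$1=\langle q,1-\psi\rangle\le\sqrt{1+\epsilon}\,\|1-\psi\|.$$
By continuity, this lower bound on $\|1-\psi\|$ holds for every $\psi\in Y$.

Let $\chi$ be the component of $1$ orthogonal to $Y$, and put $q_*=\chi/\|\chi\|^2$. Then
$$q_*(0)=1,\qquad\|q_*\|^2\le1+\epsilon,\qquad q_*\perp Y,\qquad q_*\in H^2\ominus zBH^2.$$
Taking $a=b$ shows that $B\in Y$. Hence $q_*\in H^2\ominus BH^2$, and so $q_*=f/D$ with $\deg f\le l$ and $f(0)=1$.

Let $\tilde f(z)=z^lf(1/z)$. On $\mathbb T$ we have $\overline{q_*}B=z\tilde f/D$. The condition $q_*\perp Y$ says that this function is orthogonal to $\{a/b:\deg a\le d\}$. The orthogonal complement of that space in $H^2$ consists of the functions divisible by $z\prod_j(z-\lambda_j)$. So $\prod_j(z-\lambda_j)$ divides $\tilde f$.

Reversing coefficients gives $f=bp$ with $\deg p\le l-d\le k-d$. Finally, $\|bp/D-1\|^2=\|q_*\|^2-1\le\epsilon$. Since $D$ does not depend on $b$, the theorem follows. ∎

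## C Filter construction: Upper bound of Theorem 2

Choose $\delta=2^{-J}$ with $\epsilon/(16d)<\delta\le\epsilon/(8d)$. A point $\lambda\in\Lambda_\Omega$ has *level* $i$ if $2^{-i-1}<1-|\lambda|\le2^{-i}$.

For $0\le i\le J$, let $\mathcal N_i$ be a maximal $2^{-i-4}$-separated set of points of level $i$, together with their conjugates. Let $\mathcal M$ be the multiset in which each point of $\mathcal N_i$ appears $2d+J-i$ times. Put
$$L=|\mathcal M|,\qquad D_0(z)=\prod_{\mu\in\mathcal M}(1-\mu z),\qquad D=D_0^2,\qquad k=2L.$$
The upper bound follows from Lemma A.1 and the next two lemmas.

**Lemma C.1. (Size of the bank)** *We have $L\lesssim\mathcal I_1+\mathcal I_2$.*

*Proof.* Comparing the areas of disjoint discs around the separated points gives $|\mathcal N_i|\lesssim2^i\sigma\{\Delta\le2^{-i}\}$. Thus
$$L\lesssim\int\sum_{0\le i\le J:\ 2^{-i}\ge\Delta}2^i(2d+J-i)\,\mathrm d\sigma.$$
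A nonempty inner sum is at most a constant times its last term. In that term, $2^{-i}\asymp\Delta+\delta$ and $J-i\lesssim d+\log(2+\Delta/\epsilon)$. The integrand is therefore at most a constant times
$$\frac{d+\log(2+\Delta/\epsilon)}{\Delta+\epsilon/d}.$$
The logarithmic part is controlled by the integrand of $\mathcal I_1$ where $\Delta\le\epsilon$, and by that of $\mathcal I_2$ elsewhere. ∎

**Lemma C.2. (Approximation error)** *For every real $b=\prod_{j=1}^d(1-\lambda_jz)$ with $\lambda_j\in\Lambda_\Omega$, there is a real $p$ with $p(0)=1$, $\deg p\le k-d$, and $\|bp/D-1\|^2\le\epsilon$.*

*Proof.* It suffices to find a complex $p$, since we can take real parts of its coefficients.

**Step 1: Interpolation.** Suppose first that $|\lambda_j|\le1-\delta$ for all $j$. Let $i_j$ be the level of $\lambda_j$ and put $\tau_j=(1-|\lambda_j|)/8$. Choose $\mu_j\in\mathcal N_{i_j}$ with $|\mu_j-\lambda_j|\le\tau_j$. Define
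$$B(s)=\prod_{\mu\in\mathcal M}\frac{s-\mu}{1-\bar\mu s},\qquad F(s)=\prod_{j=1}^d\frac{s-\mu_j}{s-\lambda_j}.$$
Let $\Pi$ be the sum of the principal parts of $BF$ at its poles in $\mathbb D$, and set
$$q(z)=1-\frac{\Pi(1/z)}{B(1/z)F(1/z)}.$$
Since $\Pi(\infty)=0$, $F(\infty)=1$, and $1/B(1/z)=B(z)$, we have $q(0)=1$.

The function $f=D_0\cdot(BF-\Pi)$ has no finite poles and is $O(|s|^L)$ at infinity. It is thus a polynomial of degree at most $L$, and
$$q(z)=\frac{z^Lf(1/z)\,b(z)}{D_0(z)\prod_j(1-\mu_jz)}.$$
The $\mu_j$ form a sub-multiset of $\mathcal M$. Hence $q=bp/D$ with $\deg p\le2L-d$.

**Step 2: Error bound.** Let $\Gamma$ be the oriented boundary of the union of the discs $|s-\lambda_j|\le\tau_j$. For $x\in\mathbb T$,
$$\Pi(x)=\frac1{2\pi i}\int_\Gamma\frac{B(s)F(s)}{x-s}\,\mathrm ds.$$
We have $|F|\le2^d$ on $\Gamma$ and $|1/F|\le(8/7)^d$ on $\mathbb T$. On the $j$th disc, $1-|s|\ge7\tau_j$, and each Blaschke factor at $\mu_j$ has modulus at most $2/7$. Minkowski's inequality gives
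$$\|q-1\|\le(16/7)^d\sum_{j=1}^d\sqrt{\tau_j}\,(2/7)^{2d+J-i_j}\le d\,(64/343)^d\,2^{-J/2}\le\sqrt\delta.$$

**Step 3: Eigenvalues near the circle.** In general, replace each $\lambda_j$ of modulus greater than $1-\delta$ by $\lambda_j'=(1-\delta)\lambda_j/|\lambda_j|$. Call the resulting polynomial $b'$, and let $p$ be given by Step 1 for $b'$.

On $\mathbb T$, the ratio $|1-\lambda_jz|/|1-\lambda_j'z|$ is largest when $\lambda_jz<0$. It is therefore at most $2/(2-\delta)\le1+\delta$. It follows that
$$\|bp/D\|^2\le(1+\delta)^{2d}\|b'p/D\|^2\le(1+\delta)^{2d+1}\le1+\epsilon.\qquad∎$$

## D Width analysis: Lower bound of Theorem 2

Take the standard systems in $\mathcal S(d,\Lambda_\Omega)$ if $d\ge3$, and all its single-output systems if $d=2$. Suppose this class has predictive $k$-width at most $\epsilon$. Let $U$, $q_W$, and $B$ be given by Lemmas A.3 and A.4. We have $k\ge1$, since $W=1-z$ is in the class and $1/W\notin H^2$.

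For $\lambda\in\overline{\mathbb D}$, write $\beta_\lambda(z)=(1-\lambda z)(1-\bar\lambda z)$.

### D.1 The precision term

**Lemma D.1. (Precision bound)** *We have $k\gtrsim\mathcal I_2$.*

*Proof.* If $\epsilon>1/16$, then $\mathcal I_2\lesssim1$. Assume therefore that $\epsilon\le1/16$. By (5), and since $|B|=1$ on $\mathbb T$,
$$|\langle W,B\rangle|=|\langle(q_W-1)W,B\rangle|\le\sqrt\epsilon\,\|W\|.$$
For $\lambda\in\Lambda_\Omega$, both functions $(1\pm z)/\beta_\lambda$ are in the class, by Lemma A.2. They are orthogonal, because $|\beta_\lambda(e^{i\theta})|$ is even in $\theta$. Their complex span contains the reproducing kernel $1/(1-\bar\lambda z)$. Hence
$$(1-|\lambda|^2)|B(\lambda)|^2\le2\epsilon.\tag{6}$$

Fix $\omega\in\mathbb T$ and a nearest point $\omega_0\in\Omega$. Put $\ell=\Delta(\omega)+32\epsilon\le4$, and consider the segment $\lambda=(1-t\ell)\omega_0$ for $1/8\le t\le1/4$. On this segment $|\lambda-\omega|\le2\ell$, and (6) gives $-\log|B(\lambda)|^2\ge\log(\ell/(16\epsilon))$.

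A zero $\mu$ of $B$ contributes to $-\log|B(\lambda)|^2$ the amount
$$\log\Big(1+\frac{(1-|\lambda|^2)(1-|\mu|^2)}{|\lambda-\mu|^2}\Big).\tag{7}$$
We claim that the average of (7) over the segment is $\lesssim\ell P_\mu(\omega)$, where $P_\mu(\omega)=(1-|\mu|^2)/|\omega-\mu|^2$ is the Poisson kernel.

- If $\mu$ is at distance at least $\ell/16$ from the segment, then $|\omega-\mu|\le33|\lambda-\mu|$. The claim follows from $\log(1+x)\le x$.
- Otherwise, $\ell/16\le1-|\mu|\le\ell$ and $|\omega-\mu|\le3\ell$, so $\ell P_\mu(\omega)\ge1/144$. Also, (7) is at most $\log(1+\ell^2/|\lambda-\mu|^2)$, which has bounded average over a segment of length $\ell/8$.

Summing over the zeros yields
$$\frac{\log(2+\Delta(\omega)/(16\epsilon))}{\Delta(\omega)+32\epsilon}\lesssim\sum_\mu P_\mu(\omega).$$
The left side is comparable to the integrand of $\mathcal I_2$. The right side has integral at most $k+1\le2k$. ∎

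### D.2 The order term

Let $\mathcal U$ be the complex span of $1$ and $U$. It has dimension at most $k+1$ and contains every $q_WW$.

**Lemma D.2. (Concentrated subspace)** *There is an absolute integer $N\ge64$ with the following property. Let $n\ge1$ be an integer, and let $\omega\in\mathbb T$ and $0<\ell\le3$ satisfy*
$$d\ge3Nn,\qquad\Delta(\omega)\le\ell,\qquad\epsilon\le n\ell/N.$$
*Let $S\subset\mathbb T$ be the set of points within distance $\ell/2$ of $\omega$ or $\bar\omega$. Then $\mathcal U$ has an $n$-dimensional subspace on which $\int_S|f|^2\,\mathrm d\sigma\ge\frac12\|f\|^2$.*

*Proof.* We fix $N$ at the end. No implicit constant below depends on it. By symmetry, assume that $\omega$ and a nearest point $\omega_0\in\Omega$ lie in the closed upper half-plane. Put $\lambda=(1-\ell/4)\omega_0$.

**Step 1: Three building blocks.** The first block is a notch. For $\xi\in\mathbb T$ with $|\xi-\omega|\le\ell$, put $u_\xi=\beta_\xi/\beta_\lambda$. We have $|\xi-\lambda|\le9\ell/4$, and both factors of $\beta_\lambda$ have modulus at least $\ell/4$ on $\overline{\mathbb D}$. Writing $t=\operatorname{dist}(z,\{\xi,\bar\xi\})$, the triangle inequality gives
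$$\Big(\frac t{t+3\ell}\Big)^2\le|u_\xi(z)|\le\min\{100,\ 40t/\ell\},\qquad z\in\overline{\mathbb D}.\tag{8}$$

The second block is a peak. By the Fejér–Riesz theorem, there is a real polynomial $a_0$ of degree at most two, with no zeros in $\mathbb D$, such that $g=a_0/\beta_\lambda$ satisfies
$$|g|^2=1-10^{-4}|u_\omega|^2\quad\text{on }\mathbb T.$$
Thus $|g|\le1$ and $|g(\omega)|=1$. By (8), $|g|\le\vartheta:=(1-4900^{-2})^{1/2}<1$ on $\mathbb T\setminus S$.

We use the rational Bernstein inequality (Borwein and Erdélyi, 1996). For $f=p/\prod_{i=1}^l(1-\bar\mu_iz)$ with $\deg p\le l$ and $\mu_i\in\mathbb D$, it states that $|f'|\le\|f\|_\infty\sum_iP_{\mu_i}$ on $\mathbb T$. With the maximum principle, this gives $|g'|\le16/\ell$ on $\overline{\mathbb D}$. Hence
$$|g(z)|^{Nn}\ge(1-32/N)^{Nn}\ge e^{-64n}\quad\text{if }z\in\overline{\mathbb D},\ |z-\omega|\le2\ell/N.\tag{9}$$

The third block is the envelope $v=|\beta_\lambda(\omega)|/\beta_\lambda$. For $z$ on the upper half-circle, $|z-\bar\lambda|\ge\max\{\ell/4,|\lambda-\bar\lambda|/2\}$. Since $|\omega-\lambda|\le5\ell/4$, we get $|\omega-\bar\lambda|\le7|z-\bar\lambda|$, and so $|v(z)|\le9\ell/|z-\lambda|$. By symmetry, this proves the first two bounds in
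$$\|v\|_\infty\le36,\qquad\|v\|\lesssim\sqrt\ell,\qquad|v(z)|\ge1/25\ \text{ if }z\in\overline{\mathbb D},\ |z-\omega|\le\ell.\tag{10}$$
For the third, each factor of $\beta_\lambda$ has modulus at most five times its modulus at $\omega$.

**Step 2: Choosing systems against the bank.** Let $\mathcal A$ be an arc of length $\ell/N$ in the closed upper half-circle, with $\omega$ as an endpoint. Then $\epsilon/\sigma(\mathcal A)\le2\pi n$. Let $r=1-\tau\ell$, where $0<\tau\le1/N$ will be fixed in Step 3.

For $j=1,\dots,2n$, given $\xi_1,\dots,\xi_{j-1}\in\mathcal A$, define
$$W_j=v\,g^{Nn}\prod_{i<j}u_{\xi_i}.$$
Its numerator is real and has no zeros in $\mathbb D$, and its denominator is a power of $\beta_\lambda$. Both have degree at most $2(N+2)n\le d-1$. By Lemma A.2, $W_j/W_j(0)$ is in the class. So there is $q_j$ with
$$q_j(0)=1,\qquad\|q_j-1\|^2\le\epsilon,\qquad f_j:=q_jW_j\in\mathcal U.$$

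Consider the following three nonnegative functions of $\xi\in\mathcal A$:
$$|q_j(r\xi)|^2-1-\log|q_j(r\xi)|^2,\qquad\sum_{i\le j}|q_i(r\xi)-1|^2,\qquad\sum_{i<j}\log\frac{\ell/N}{|\xi-\xi_i|}.$$
The first is nonnegative on all of $\mathbb T$. Its integral there is at most $\epsilon$, because $\int\log|q_j(r\xi)|\,\mathrm d\sigma\ge\log|q_j(0)|=0$. The averages of the three functions over $\mathcal A$ are thus at most $2\pi n$, $4\pi n^2$, and $6n$. For the last bound, each logarithm has average at most $1+\log\pi$.

By Markov's inequality, there is $\xi_j\in\mathcal A$ at which each function is at most four times the stated bound. Put $z_j=r\xi_j$. Then
$$|q_j(z_j)|\ge e^{-14n},\qquad|q_i(z_j)|\le9n\ \ (i\le j),\qquad\prod_{i<j}\frac{|\xi_j-\xi_i|}{\ell}\ge e^{-24n}N^{-2n}.\tag{11}$$

**Step 3: A nearly triangular matrix.** We have $|z_j-\omega|\le2\ell/N$ and $|\xi_j-\xi_i|/2\le|z_j-\xi_i|\le\ell$. All these points lie in the closed upper half-plane, so (8) gives
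$$|u_{\xi_i}(z_j)|\ge\Big(\frac{|\xi_j-\xi_i|}{8\ell}\Big)^2,\qquad|u_{\xi_i}(z_i)|\le40\tau.$$
For all $i$ and $j$, we also have $|q_j(z_i)|\le1+\sqrt{\epsilon/(\tau\ell)}\le2\sqrt{n/\tau}$. Finally, (10) gives $\|vq_j\|\le\|v\|+36\sqrt\epsilon\lesssim\sqrt{n\ell}$.

Combine these estimates with (8)–(11). There is an absolute constant $c_0\ge1$, independent of $N$ and $\tau$, such that $X=N^{c_0n}$ satisfies $X\ge2n$ and
$$|f_j(z_j)|\ge X^{-1},\qquad|f_j(z_i)|\le X\ \ (i\ge j),\qquad|f_j(z_i)|\le X\sqrt\tau\ \ (i<j),$$
$$\|f_j\mathbf 1_{\mathbb T\setminus S}\|\le\vartheta^{Nn}X\sqrt\ell.\tag{12}$$

Take $\tau=X^{-14}$, and let $M$ be the $2n\times2n$ matrix with entries $M_{ij}=f_j(z_i)$. Its lower triangular part, including the diagonal, has norm at most $X^2$ and determinant at least $X^{-2n}$ in modulus. The $n$th largest singular value of that part is therefore at least $X^{-4}$. The rest of $M$ has norm at most $X^2\sqrt\tau=X^{-5}$. So the $n$th largest singular value of $M$ is at least $X^{-4}-X^{-5}\ge X^{-5}$.

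**Step 4: Concentration.** By Step 3, there is an $n$-dimensional space of vectors $c\in\mathbb C^{2n}$ for which $f=\sum_jc_jf_j$ satisfies $\max_i|f(z_i)|\ge X^{-6}\|c\|_2$. The pointwise bound for $H^2$ gives
$$\|f\|\ge\sqrt{\tau\ell}\,X^{-6}\|c\|_2=X^{-13}\sqrt\ell\,\|c\|_2.$$
In particular, these functions form an $n$-dimensional subspace of $\mathcal U$. By (12),
$$\|f\mathbf 1_{\mathbb T\setminus S}\|\le\vartheta^{Nn}X^2\sqrt\ell\,\|c\|_2\le\big(\vartheta^NN^{15c_0}\big)^n\|f\|.$$
Choosing $N$ with $\vartheta^NN^{15c_0}\le1/2$ completes the proof. ∎

### D.3 Proof of Theorem 2

Appendix C gives the upper bound, and Lemma D.1 gives $k\gtrsim\mathcal I_2$. It remains to show that $k\gtrsim\mathcal I_1$. If $d<3N^2$, this follows from $\mathcal I_1\le d^2\mathcal I_2/\log2$.

Otherwise, put $n=\lfloor d/(3N)\rfloor\ge N$ and $\ell(\omega)=\Delta(\omega)+N\epsilon/n\le3$. Lemma D.2 applies at every $\omega$. Let $S_\omega$ denote the corresponding set.

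Let $\mathcal K=\sum_i|\psi_i|^2$, where $(\psi_i)$ is an orthonormal basis of $\mathcal U$. This function does not depend on the basis, and its integral is at most $k+1$. Extending an orthonormal basis of the subspace in Lemma D.2 shows that
$$\int_{S_\omega}\mathcal K\,\mathrm d\sigma\ge n/2\quad\text{for every }\omega.$$

The function $\ell$ is $1$-Lipschitz and invariant under conjugation. So $\xi\in S_\omega$ implies $\frac23\ell(\xi)\le\ell(\omega)\le2\ell(\xi)$. For fixed $\xi$, all such $\omega$ lie within distance $\ell(\xi)$ of $\xi$ or $\bar\xi$, and hence form a set of measure at most $\ell(\xi)$. By Fubini's theorem,
$$\frac n2\int\frac{\mathrm d\sigma(\omega)}{\ell(\omega)}\le\int\mathcal K(\xi)\int_{\{\omega:\,\xi\in S_\omega\}}\frac{\mathrm d\sigma(\omega)}{\ell(\omega)}\,\mathrm d\sigma(\xi)\le\frac32(k+1).$$
Since $n\asymp d$ and $\ell\asymp\Delta+\epsilon/d$, we conclude that $k\gtrsim\mathcal I_1$. ∎
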